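# Sharp Error Bounds for Cyclic Reduction Applied to Weakly Overdamped Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a weakly overdamped $n\times n$ quadratic $Q(\lambda)=\lambda^2A+\lambda B+C$ with no spectral gap, Guo, Higham, and Tisseur proved that cyclic reduction has asymptotic rate at worst $1/2$, under a genericity assumption on the Jordan structure. We obtain explicit bounds that hold, in exact arithmetic, for every weakly overdamped $Q$. After $k\ge1$ steps the two approximate solvents have real eigenvalues, and these match all $2n$ eigenvalues of $Q$ with relative error at most $2^{-k}$. The approximate solvents exactly factorize a quadratic whose middle coefficient is within $(\|A\|\|C\|)^{1/2}/(4(2^k-1))$ of $B$. The first bound is attained, and the constant 4 in the second is best possible. We show that the approximate solvents always converge, and we determine when the convergence is linear and when it is quadratic. Near a quadratic with no gap, the convergence is uniform if and only if the eigenvalue at which the gap closes has geometric multiplicity one. We also give an overdamping test that terminates, within an explicit number of steps, on every problem with $A,B>0$ and $0\ne C\ge0$ that is not on the boundary of overdamping.

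**Key words.** quadratic eigenvalue problem, overdamped, weakly overdamped, solvent, cyclic reduction, doubling algorithm, backward error, uniform convergence

**AMS subject classifications.** 15A18, 15A24, 65F15, 65F30

## 1. Introduction

Consider the quadratic matrix polynomial

$$Q(\lambda)=\lambda^2A+\lambda B+C,\qquad A,B,C\in\mathbb C^{n\times n}\ \text{Hermitian}.$$

Inequalities between Hermitian matrices refer to the positive semidefinite order, and $\|\cdot\|$ is the 2-norm.

**Definition 1.1.** *$Q$ is weakly overdamped if $A>0$, $B>0$, $C\ge0$, and $(u^*Bu)^2\ge4(u^*Au)(u^*Cu)$ for all $u\neq0$. Such a $Q$ is overdamped if the last inequality is always strict, and critical otherwise.*

A weakly overdamped $Q$ has real eigenvalues $0\ge\lambda_1\ge\dots\ge\lambda_{2n}$, and it is critical exactly when $\lambda_n=\lambda_{n+1}$. A solution of $AX^2+BX+C=0$ is a *primary solvent* if its eigenvalues are $\lambda_1,\dots,\lambda_n$, and a *secondary solvent* if they are $\lambda_{n+1},\dots,\lambda_{2n}$.

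**Definition 1.2.** *A critical $Q$ is generic if every partial multiplicity of $\lambda_n$ equals 2.*

The solvents can be computed by cyclic reduction. It starts from $A_0=A$, $B_0=S_0=B$, $C_0=C$ and sets

$$
\begin{aligned}
A_{k+1}&=A_kB_k^{-1}A_k, & B_{k+1}&=B_k-A_kB_k^{-1}C_k-C_kB_k^{-1}A_k,\\
C_{k+1}&=C_kB_k^{-1}C_k, & S_{k+1}&=S_k-A_kB_k^{-1}C_k .
\end{aligned}\tag{1.1}
$$

The approximate primary and secondary solvents are $X_k=-S_k^{-1}C$ and $Y_k=-A^{-1}S_k^*$. They satisfy

$$(\lambda I-Y_k^*)A(\lambda I-X_k)=Q(\lambda)+\lambda R_k,\qquad R_k:=S_k+AS_k^{-1}C-B.\tag{1.2}$$

Thus $R_k$, which need not be Hermitian, is a backward error in $B$.

Guo and Lancaster [7] proved that $S_k$ converges quadratically when $Q$ is overdamped, at a rate that deteriorates as $\lambda_n/\lambda_{n+1}\to1$. To understand this limit, Guo, Higham, and Tisseur studied critical quadratics. Their main convergence theorem [5, Thm. 4.6] assumes that $Q$ is generic and that $\lambda_n$ is a semisimple eigenvalue of both solvents. It concludes that $S_k$ has a limit $\widehat S$, from which the solvents are recovered, and that

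$$\limsup_{k\to\infty}\|S_k-\widehat S\|^{1/k}\le\tfrac12,\qquad \limsup_{k\to\infty}(\|A_k\|\|C_k\|)^{1/k}\le\tfrac14 .\tag{1.3}$$

The theorem is stated in [5] in terms of $G_k=S_k-B$ and $H_k=S_k^*$.

The closest later work is by Yu, Li, and Dong [13], who proved convergence for a class of weakly overdamped quadratics that need not be generic. Chiang et al. [2] established the rate $1/2$ for doubling algorithms applied to several other critical matrix equations. The critical case analysis in the recent framework of Liu et al. [10, App. A] requires even partial multiplicities. To our knowledge, no earlier result gives error bounds for (1.1) that tend to zero uniformly over weakly overdamped quadratics.

Our first aim is to supply such bounds. In section 4 we show that, for every weakly overdamped $Q$, the eigenvalues $\lambda_j^{(k)}$ of $X_k$ and $Y_k$ are real and

$$|\lambda_j^{(k)}-\lambda_j|\le2^{-k}|\lambda_j|,\qquad \|R_k\|\le\frac{(\|A\|\|C\|)^{1/2}}{4(2^k-1)}\qquad(k\ge1).\tag{1.4}$$

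These bounds do not involve the dimension, the gap, the Jordan structure, or any condition number. They rest on a representation of the iterates by moments of a positive matrix measure, developed in section 3.

Our second aim is to find out how far (1.3) extends. In section 5 we show that its first inequality holds for every weakly overdamped $Q$, and in the generic case we replace both inequalities by bounds valid for each $k$. We then ask whether the rate at a critical $Q$ also governs the overdamped quadratics near it, which was the motivation for [5, Sec. 4]. It does so uniformly if $Q(\lambda_n)$ has nullity one. Otherwise there is no uniform rate for $S_k$ at all, even if $Q$ is generic.

Section 6 gives a quantitative version of the overdamping criterion in [5, Thm. 3.4], and section 7 shows that the bounds of sections 4 and 5 are sharp. All results concern exact arithmetic.

## 2. Preliminaries

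Throughout, $N=2^k$. We need the following facts from [5, Thms. 2.3, 2.5, 4.3, Lems. 3.2, 4.4]; see also [11, Sec. 31].

**Theorem 2.1.** *Let $A,B>0$ and $C\ge0$.*

(a) *$Q$ is overdamped if and only if $B>\mu A+\mu^{-1}C$ for some $\mu>0$. It is weakly overdamped if and only if $B\ge\mu A+\mu^{-1}C$ for some $\mu>0$.*

(b) *If $Q$ is overdamped then its eigenvalues are semisimple, $\lambda_n>\lambda_{n+1}$, and $Q(\lambda)<0$ for $\lambda\in(\lambda_{n+1},\lambda_n)$. If $Q$ is critical then $\lambda_n=\lambda_{n+1}<0$ and $Q(\lambda_n)\le0$.*

(c) *If $Q$ is weakly overdamped then (1.1) is well defined and every $Q_k(\lambda)=\lambda^2A_k+\lambda B_k+C_k$ is weakly overdamped.*

The set of real $\lambda$ with $Q(\lambda)<0$ is convex and contains no eigenvalue. For overdamped $Q$ it is therefore exactly the gap $(\lambda_{n+1},\lambda_n)$. By (c), each iterate is a continuous function on the set of weakly overdamped quadratics.

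For $\mu>0$, replacing $(A,B,C)$ by $(\mu A,B,\mu^{-1}C)$ divides the eigenvalues, $X_k$, and $Y_k$ by $\mu$. It leaves $B_k$, $S_k$, $R_k$, and $\|A_k\|\|C_k\|$ unchanged. We call a weakly overdamped $Q$ *normalized* if it has been scaled so that $-1$ lies in the gap or, in the critical case, equals $\lambda_n$. For normalized $Q$ we write

$$P(z)=Q(-z),\qquad x_j=-\lambda_j,\qquad D=B-A-C\ge0,$$

so that $0\le x_1\le\dots\le x_n\le1\le x_{n+1}\le\dots\le x_{2n}$.

The perturbation $(A,B+2\epsilon I,C+\epsilon I)$ of a normalized $Q$ shows that overdamped quadratics with $C>0$ are dense among weakly overdamped ones.

Finally, $r$ denotes the number of partial multiplicities of $\lambda_n$ that equal 2. Thus $r=0$ when $Q$ is overdamped.

## 3. A moment representation of the iteration

In this section $Q$ is weakly overdamped and normalized. Define the Hermitian matrix

$$J=I_{2n}+\begin{bmatrix}A^{-1/2}(B-2A)A^{-1/2}&A^{-1/2}D^{1/2}\\ D^{1/2}A^{-1/2}&0\end{bmatrix}.$$

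This is essentially the linearization [5, (5.4)], except that $D$ may now be singular.

Since $P(z)=(z-1)^2A-(z-1)(B-2A)-D$, the Schur complement of the $(2,2)$ block of $zI-J$ is $(z-1)^{-1}A^{-1/2}P(z)A^{-1/2}$. Hence $\det(zI-J)=\det P(z)/\det A$, and $J$ has eigenvalues $x_1,\dots,x_{2n}$. Let $q_j$ be corresponding orthonormal eigenvectors and put $v_j=[\,A^{-1/2}\ \ 0\,]q_j$. The $(1,1)$ blocks of $(zI-J)^{-1}$ and of $\sum_j q_jq_j^*=I$ give

$$(z-1)P(z)^{-1}=\sum_{j=1}^{2n}\frac{v_jv_j^*}{z-x_j},\qquad \sum_{j=1}^{2n}v_jv_j^*=A^{-1}.\tag{3.1}$$

Let $E_-$, $E_0$, and $E_+$ be the sums of $v_jv_j^*$ over $x_j<1$, $x_j=1$, and $x_j>1$, respectively.

**Lemma 3.1.**

(a) *If $\sum_{x_j\ge1}c_jv_j=0$ then $c_j=0$ whenever $x_j>1$. The same holds with both inequalities reversed.*

(b) *$\operatorname{rank}E_0=r$. If $Q$ is overdamped or generic then $E_0+E_+>0$ and $E_0+E_->0$.*

(c) *If $Q$ is overdamped then $\sum_j v_jv_j^*/(x_j-1)=0$.*

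*Proof.* (a) The vector $q=\sum c_jq_j$ has zero upper half, so $0=q^*(J-I)q=\sum(x_j-1)|c_j|^2$. The terms of this sum all have the same sign, so each vanishes.

(b) By the local Smith form [4], $P(z)=U_1(z)\operatorname{diag}((z-1)^{\kappa_i})U_2(z)$, where $U_1,U_2$ are analytic and invertible at $z=1$ and the nonzero $\kappa_i$ are the partial multiplicities. By (3.1), $(z-1)^2P(z)^{-1}\to E_0$ as $z\to1$. Hence $\kappa_i\le2$ and $\operatorname{rank}E_0=r$. By (a),

$$\operatorname{rank}(E_0+E_+)+\operatorname{rank}(E_0+E_-)=2r+\#\{j:x_j\ne1\}.$$

If $Q$ is overdamped or generic then the right side is $2n$, so both ranks are $n$.

(c) Set $z=1$ in (3.1). $\square$

To handle singular $C$ we use

$$P_\epsilon(z)=(1+\epsilon)^{-2}P\big((1+\epsilon)z-\epsilon\big),\qquad\epsilon>0.\tag{3.2}$$

This corresponds to a normalized weakly overdamped quadratic with positive definite constant term. Its matrix $J_\epsilon$ satisfies $J_\epsilon-I=(J-I)/(1+\epsilon)$, so it has the same $E_-$, $E_0$, $E_+$ as $Q$.

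Put $\Gamma_0=0$ and, for $m\ge1$, define

$$\Gamma_m=\sum_j(1+x_j+\dots+x_j^{m-1})v_jv_j^*\ \ge A^{-1},\qquad Z_m=\Gamma_{m+1}\Gamma_m^{-1}.$$

When $C>0$, all $x_j$ are positive and we also define

$$\Delta_m=\sum_j(x_j^{-1}+\dots+x_j^{-m})v_jv_j^*>0.$$

The $\Gamma_m$ are the Laurent coefficients of $P(z)^{-1}$ at infinity, and the $Z_m$ are the iterates of Bernoulli's method [3], [8]. The connection between cyclic reduction and Laurent coefficients of the inverse is well known [1]. We derive the form that we need.

**Lemma 3.2.** *For $m\ge1$ and $k\ge0$,*

$$AZ_1=B,\qquad AZ_{m+1}=B-CZ_m^{-1},\tag{3.3}$$

$$A_k=\Gamma_N^{-1},\qquad S_k^*=AZ_N.\tag{3.4}$$

*In particular, $S_k$ is nonsingular. If $C>0$ then also*

$$C_k=\Delta_N^{-1},\qquad R_k^*=\Delta_{N+1}^{-1}\Delta_1\Gamma_N^{-1}.\tag{3.5}$$

*Proof.* By (3.2) and continuity we may assume $C>0$. Put $\Gamma_{-m}=-\Delta_m$. By (3.1), for every integer $m$,

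$$\Gamma_m=\frac1{2\pi i}\oint z^mP(z)^{-1}\,dz,$$

where the contour encloses $[x_1,x_{2n}]$ but not $0$. It follows that

$$B\Gamma_m=A\Gamma_{m+1}+C\Gamma_{m-1}\qquad(m\in\mathbb Z).\tag{3.6}$$

This gives (3.3) and, for $m=0$, $\Delta_1=C^{-1}$.

We claim that for all $m\in\mathbb Z$,

$$B_k\Gamma_m=A_k\Gamma_{m+N}+C_k\Gamma_{m-N},\qquad S_k^*\Gamma_m=A\Gamma_{m+1}+C_k\Gamma_{m-N}.\tag{3.7}$$

For $k=0$ both identities are (3.6). If they hold for $k$, the first gives

$$\Gamma_{m+N}=B_k^{-1}(A_k\Gamma_{m+2N}+C_k\Gamma_m),\qquad \Gamma_{m-N}=B_k^{-1}(A_k\Gamma_m+C_k\Gamma_{m-2N}),$$

and substitution into (3.7) yields both identities for $k+1$.

Taking $m=0$ in (3.7) gives $A_k\Gamma_N=C_k\Delta_N=I$. Taking $m=N$ in the second identity gives $S_k^*=AZ_N$.

It remains to find $R_k$. For $m\ge1$ and $l\in\mathbb Z$,

$$\Gamma_{l+m}\Gamma_m^{-1}=\Gamma_lAZ_m-\Gamma_{l-1}C,$$

because both sides satisfy the recurrence (3.6) in $l$ and they agree for $l=0,1$. Take $l=-N-1$ and subtract the case $m=N+1$ from the case $m=N$. The result is

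$$\Delta_1\Gamma_N^{-1}=\Delta_{N+1}A(Z_N-Z_{N+1}).$$

By (3.3) and (3.4), $R_k^*=AZ_N+CZ_N^{-1}-B=A(Z_N-Z_{N+1})$, which completes the proof. $\square$

## 4. Error bounds for all weakly overdamped quadratics

For $0\le\rho\le1$ let

$$\varphi_N(\rho)=\frac{\rho^N}{1+\rho+\dots+\rho^{N-1}}\le\min\Big(\rho^N,\frac1N\Big).$$

Our main result shows that this function governs the eigenvalue errors. It describes the passage from quadratic to linear convergence as the gap closes.

**Theorem 4.1.** *Let $Q$ be weakly overdamped, let $k\ge0$, and let $N=2^k$.*

(a) *$X_k$ has real eigenvalues $\lambda_1^{(k)}\ge\dots\ge\lambda_n^{(k)}$, and $Y_k$ has real eigenvalues $\lambda_{n+1}^{(k)}\ge\dots\ge\lambda_{2n}^{(k)}$. They satisfy*

$$\lambda_j^{(k)}=\frac{\lambda_j}{1+\epsilon_j},\qquad \varphi_N\Big(\frac{\lambda_j}{\lambda_{2n}}\Big)\le\epsilon_j\le\varphi_N\Big(\frac{\lambda_j}{\lambda_{n+1}}\Big)\qquad(j\le n),\tag{4.1}$$

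$$\lambda_j^{(k)}=\lambda_j(1+\epsilon_j),\qquad \varphi_N\Big(\frac{\lambda_1}{\lambda_j}\Big)\le\epsilon_j\le\varphi_N\Big(\frac{\lambda_n}{\lambda_j}\Big)\qquad(j>n).\tag{4.2}$$

*In particular, $|\lambda_j^{(k)}-\lambda_j|\le2^{-k}|\lambda_j|$ for all $j$.*

(b) *If $k\ge1$ then for all $a,b\in\mathbb C^n$,*

$$|a^*R_kb|\le\frac{(a^*Aa)^{1/2}(b^*Cb)^{1/2}}{4(2^k-1)}.\tag{4.3}$$

*Proof.* For fixed $k$ the assertions are preserved under limits of weakly overdamped quadratics, since eigenvalues are continuous and $\lambda_{n+1}\neq0$. We may therefore assume that $Q$ is overdamped and normalized, with $C>0$.

(a) By (3.4), $-Y_k=\Gamma_{N+1}\Gamma_N^{-1}$. Its eigenvalues $\theta_{n+1}\le\dots\le\theta_{2n}$ are those of the definite pencil $t\Gamma_N-\Gamma_{N+1}$, so they are real and positive. With $f(x)=x^N(t-x)$, we have for every real $c$

$$t\Gamma_N-\Gamma_{N+1}=\sum_{i=1}^{2n}\frac{f(x_i)-c}{x_i-1}\,v_iv_i^*.\tag{4.4}$$

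Indeed, for $c=t-1$ this follows from the definition of $\Gamma_m$, and by Lemma 3.1(c) the right side does not depend on $c$.

Fix $j>n$ and $y\in\{x_1,x_n\}$, and choose

$$t=\frac{x_j^{N+1}-y^{N+1}}{x_j^N-y^N}=x_j\big(1+\varphi_N(y/x_j)\big).$$

Then $f(y)=f(x_j)$, and we take $c$ to be this common value. On $[0,\infty)$ the function $f$ first increases and then decreases, strictly in both cases. Hence $f\ge c$ on $[y,x_j]$ and $f\le c$ on the rest of $[0,\infty)$.

If $y=x_n$, the coefficients in (4.4) with $i\le j$ are nonnegative. So $t\Gamma_N-\Gamma_{N+1}$ is positive semidefinite on $\{v_{j+1},\dots,v_{2n}\}^\perp$, which has dimension at least $j-n$. The Courant–Fischer theorem gives $\theta_j\le t$.

If $y=x_1$, the coefficients with $i\le n$ or $i\ge j$ are nonpositive. So $t\Gamma_N-\Gamma_{N+1}$ is negative semidefinite on $\{v_{n+1},\dots,v_{j-1}\}^\perp$, which has dimension at least $2n-j+1$. Hence $\theta_j\ge t$. This proves (4.2).

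The reversed quadratic $\lambda^2C+\lambda B+A$ is overdamped and has eigenvalues $1/\lambda_j$. Reversal interchanges $A_k$ and $C_k$ and replaces $S_k$ by $S_k^*$. Its approximate secondary solvent is therefore $-C^{-1}S_k=X_k^{-1}$, and (4.2) for the reversed quadratic is (4.1).

(b) Put $\xi=\Gamma_N^{-1}a$ and $\eta=\Delta_{N+1}^{-1}b$. By (3.5),

$$|a^*R_kb|=|\eta^*\Delta_1\xi|\le\sum_jx_j^{-1}|v_j^*\xi|\,|v_j^*\eta|.\tag{4.5}$$

For Hermitian $H$ and $G>0$, expanding $(H-2G)G^{-1}(H-2G)\ge0$ gives $HG^{-1}H\ge4(H-G)$. Let $p(x)=x+\dots+x^{N-1}$. Since $A=\Gamma_1^{-1}$ and $C=\Delta_1^{-1}$, we obtain

$$a^*Aa\ge4\xi^*(\Gamma_N-\Gamma_1)\xi=4\sum_jp(x_j)|v_j^*\xi|^2,$$

$$b^*Cb\ge4\eta^*(\Delta_{N+1}-\Delta_1)\eta\ge4\sum_jx_j^{-2}p(1/x_j)|v_j^*\eta|^2 .$$

The Cauchy–Schwarz inequality gives $p(x)p(1/x)\ge(N-1)^2$ for $x>0$. A second application then gives

$$(a^*Aa)^{1/2}(b^*Cb)^{1/2}\ge4(N-1)\sum_jx_j^{-1}|v_j^*\xi|\,|v_j^*\eta|.$$

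Together with (4.5), this is (4.3). $\square$

The bounds (1.4) follow. Theorem 2.1(a) implies $\|A\|\|C\|\le\|B\|^2$, so the relative backward error $\|R_k\|/\|B\|$ is at most $1/(4(2^k-1))$. Part (a) also shows that, even for critical $Q$, the approximation to each eigenvalue different from $\lambda_n$ converges quadratically.

## 5. Convergence analysis for the solvents

### 5.1. A fixed quadratic

We begin with a computable bound on the remaining change in $S_k$. It is a finite-step relative of the inequality $X^*AX\le C$ for the operator roots constructed by Krein and Langer [9].

**Lemma 5.1.** *If $Q$ is weakly overdamped then $\|S_k-S_l\|\le(\|A_k\|\|C_k\|)^{1/2}$ for all $l\ge k$.*

*Proof.* We have $S_k-S_l=\sum_{i=k}^{l-1}A_iB_i^{-1}C_i$, and $Q_k$ is weakly overdamped. It therefore suffices to treat $k=0$, with $Q$ normalized.

By (3.3), $B-AZ_m=C^{1/2}F_mA^{1/2}$, where $F_1=0$ and $F_{m+1}=C^{1/2}(AZ_m)^{-1}A^{1/2}$. Suppose $\|F_m\|\le1$. For $a\ne0$ put

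$$u=(AZ_m)^{-1}A^{1/2}a,\qquad \alpha=\|A^{1/2}u\|>0,\qquad \gamma=\|C^{1/2}u\|=\|F_{m+1}a\|.$$

Then $Bu=C^{1/2}F_mA^{1/2}u+A^{1/2}a$, and Definition 1.1 gives

$$2\alpha\gamma\le u^*Bu\le\alpha\gamma+\alpha\|a\|.$$

Hence $\gamma\le\|a\|$. By induction $\|F_m\|\le1$ for all $m$, and the result follows from (3.4). $\square$

The next theorem extends [5, Thm. 4.6].

**Theorem 5.2.** *Let $Q$ be weakly overdamped.*

(a) *$S_k$ converges to a nonsingular matrix $\widehat S$. The matrices $X_k$ and $Y_k$ converge to a primary solvent $S^{(1)}=A^{-1}(\widehat S-B)$ and a secondary solvent $S^{(2)}=-A^{-1}\widehat S^*$, respectively.*

(b) *If $r=0$ then $\|S_k-\widehat S\|=O(\sigma^{2^k})$ for some $\sigma\in(0,1)$. If $r\geq1$ then $S_k-\widehat S=2^{-k}\Theta+O(4^{-k})$ for a matrix $\Theta$ of rank $r$.*

(c) *For all $k\ge0$,*

$$\|S_k-\widehat S\|\le(\|A_k\|\|C_k\|)^{1/2}.\tag{5.1}$$

(d) *Suppose that $E_0+E_\pm>0$ after normalization, as is the case when $Q$ is overdamped or generic. Then for all $k\ge0$,*

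$$\|A_k\|\|C_k\|\le4^{-k}\,\|(E_0+E_+)^{-1}\|\,\|(E_0+E_-)^{-1}\|.\tag{5.2}$$

*Proof.* Normalize $Q$. Choose $\sigma\in(0,1)$ larger than every $x_j<1$ and larger than $1/x_j$ for every $x_j>1$. Let $V$ have as its columns the $v_j$ with $x_j>1$, and let $\Lambda$ be the diagonal matrix of these $x_j$. Empty blocks are to be omitted in what follows. We have

$$\Gamma_m=V\Lambda^m(\Lambda-I)^{-1}V^*+mE_0+M+O(\sigma^m),\qquad M=\sum_{x_j\ne1}\frac{v_jv_j^*}{1-x_j}.\tag{5.3}$$

By Lemma 3.1(a), $V$ has full column rank and $\operatorname{range}V\cap\operatorname{range}E_0=\{0\}$. So we can define a matrix $W$ by requiring that $WV=V\Lambda$ and that $W$ is the identity on a complement of $\operatorname{range}V$ containing $\operatorname{range}E_0$. Then $\operatorname{range}(I-W)\subseteq\operatorname{range}V$, and (5.3) gives

$$\Gamma_{m+1}-W\Gamma_m=L+O(\sigma^m),\qquad L=E_0+(I-W)M.\tag{5.4}$$

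Next we invert $\Gamma_m$. Let $[\,U_+\ \ U\,]$ be unitary with $\operatorname{range}U_+=\operatorname{range}V$, and partition $\Gamma_m$ in this basis. If $h$ is the smallest $x_j>1$, then the $(1,1)$ block is at least $h^{m-1}U_+^*E_+U_+>0$, so its inverse is $O(h^{-m})$. The off-diagonal blocks are $O(m)$. The $(2,2)$ block is $T_m+O(\sigma^m)$, where

$$T_m=U^*(mE_0+M)U\ge U^*(E_0+E_-)U=U^*A^{-1}U>0.$$

Since $m^2h^{-m}=O(\sigma^m)$, block inversion gives $\Gamma_m^{-1}=UT_m^{-1}U^*+O(\sigma^m)$.

By simultaneous diagonalization, $\operatorname{range}U$ has a basis $\{u_i\}$ with

$$u_i^*(E_0+M)u_l=\delta_{il},\qquad u_i^*E_0u_l=t_i\delta_{il},\qquad t_i\ge0.$$

As $U^*$ is injective on $\operatorname{range}E_0$, exactly $r$ of the $t_i$ are positive, say $t_1,\dots,t_r$. Now $UT_m^{-1}U^*=\sum_iu_iu_i^*/(1+(m-1)t_i)$, so (5.4) yields

$$Z_m=Z+\sum_{i=1}^r\frac{Lu_iu_i^*}{1+(m-1)t_i}+O(\sigma^m),\qquad Z=W+\sum_{i>r}Lu_iu_i^*.$$

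The vectors $Lu_1,\dots,Lu_r$ are linearly independent, because $u_l^*Lu_i=u_l^*E_0u_i=t_i\delta_{il}$. Since $S_k=Z_N^*A$, we obtain (b) with

$$\widehat S=Z^*A,\qquad \Theta=\sum_{i=1}^rt_i^{-1}u_iu_i^*L^*A.$$

By Theorem 4.1(a), $S^{(2)}=\lim Y_k$ has the eigenvalues $\lambda_{n+1},\dots,\lambda_{2n}$. These are nonzero, so $\widehat S$ is nonsingular. Hence $X_k$ converges to $S^{(1)}=-\widehat S^{-1}C$, which has the eigenvalues $\lambda_1,\dots,\lambda_n$. By Theorem 4.1(b), $R_k\to0$. Therefore $AS^{(1)}=\widehat S-B$, and (1.2) and its adjoint give

$$Q(\lambda)=(\lambda I-S^{(2)*})A(\lambda I-S^{(1)})=(\lambda I-S^{(1)*})A(\lambda I-S^{(2)}).\tag{5.5}$$

So both limits are solvents, which proves (a). Part (c) follows from Lemma 5.1.

For (d), the definitions give $\Gamma_N\ge N(E_0+E_+)$ and, if $C>0$, $\Delta_N\ge N(E_0+E_-)$. Lemma 3.2 then gives (5.2) for $C>0$. For singular $C$, apply this to (3.2) and let $\epsilon\to0$. $\square$

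Thus the convergence is linear with rate exactly $1/2$ if $\lambda_n$ is defective, and quadratic otherwise. The example at the end of [5, Sec. 4] has $r=0$. It shows that $\|A_k\|\|C_k\|$ need not tend to zero without the hypothesis in (d).

### 5.2. Uniformity near a critical quadratic

We now regard $S_k$ and $\widehat S$ as functions of the quadratic. Neighborhoods are taken in the space of Hermitian coefficient triples.

**Lemma 5.3.** *Let $A>0$, $C\ge0$, $D=B-A-C\ge0$, and $K=A-C$. If $K$ is positive definite on $\operatorname{null}D$ then $Q(-z)<0$ for all $z<1$ sufficiently close to 1. If $K$ is negative definite on $\operatorname{null}D$ then the same holds for $z>1$. In both cases $Q$ is overdamped.*

*Proof.* We have

$$-z^{-1}Q(-z)=D+(1-z)K-z^{-1}(1-z)^2C.$$

If $\pm K$ is positive definite on $\operatorname{null}D$, then $sD\pm K>0$ for some $s>0$. For $z=1\mp\delta$ with small $\delta>0$, the right side is at least $\delta(sD\pm K)-O(\delta^2)$, which is positive definite. Overdamping follows from Theorem 2.1(a). $\square$

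**Theorem 5.4.** *For a critical $Q$ the following statements are equivalent.*

(a) *$\dim\operatorname{null}Q(\lambda_n)=1$.*

(b) *There are a neighborhood of $Q$ and a constant $c$ such that $\|S_k-\widehat S\|\le c\,2^{-k}$ for all $k\ge0$ and all weakly overdamped quadratics in the neighborhood.*

(c) *$S_k\to\widehat S$ uniformly over the overdamped quadratics in some neighborhood of $Q$.*

*Proof.* Normalize $Q$. Clearly (b) implies (c).

(a) $\Rightarrow$ (b): The eigenvalue $\lambda_n=\lambda_{n+1}$ has a single partial multiplicity, which is at most 2. So it has algebraic multiplicity 2, and $Q$ is generic.

Let $\widetilde Q$ run through any sequence of weakly overdamped quadratics tending to $Q$. Discard finitely many terms and normalize the rest with $\mu=(\widetilde\lambda_n\widetilde\lambda_{n+1})^{1/2}$, which tends to 1. By (5.1) and (5.2), it suffices to show that $\widetilde E_0+\widetilde E_\pm$ are eventually bounded below by a fixed positive definite matrix.

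Since $\widetilde J\to J$, continuity of spectral projectors gives

$$\sum_{j<n}\widetilde v_j\widetilde v_j^*\to E_-,\qquad \widetilde v_n\widetilde v_n^*+\widetilde v_{n+1}\widetilde v_{n+1}^*\to E_0,\qquad \sum_{j>n+1}\widetilde v_j\widetilde v_j^*\to E_+.$$

Along critical terms of the sequence, therefore, $\widetilde E_0+\widetilde E_\pm\to E_0+E_\pm>0$.

Along overdamped terms, multiply the identity of Lemma 3.1(c) by $\widetilde x_{n+1}-1$. The terms with $j\ne n,n+1$ tend to zero. Since $\widetilde x_n\widetilde x_{n+1}=1$, we obtain

$$\widetilde v_{n+1}\widetilde v_{n+1}^*-\widetilde x_{n+1}\widetilde v_n\widetilde v_n^*\to0.$$

Hence $\widetilde v_n\widetilde v_n^*$ and $\widetilde v_{n+1}\widetilde v_{n+1}^*$ both tend to $E_0/2$, and $\widetilde E_\pm\to E_0/2+E_\pm>0$.

(c) $\Rightarrow$ (a): Suppose that (c) holds on an open neighborhood $\mathcal N$. By density and continuity, the $S_k$ form a uniformly Cauchy sequence on the weakly overdamped quadratics in $\mathcal N$. Hence $\widehat S$, $S^{(1)}$, and $S^{(2)}$ are continuous on that set.

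Suppose that $\operatorname{null}D=\operatorname{null}Q(\lambda_n)$ has dimension at least 2. By Lemma 5.3, $K=A-C$ is not definite on it. So there are orthonormal $w_1,w_2\in\operatorname{null}D$ with $w_1^*Kw_1\ge0\ge w_2^*Kw_2$. For small $\epsilon>0$, the coefficients

$$A'=A+\epsilon w_1w_1^*,\qquad C'=C+\epsilon w_2w_2^*,\qquad B'=A'+C'+D$$

define a weakly overdamped $Q'\in\mathcal N$ for which $K'=A'-C'$ is indefinite on $\operatorname{null}D$.

Let $v\in\operatorname{null}D$ be a unit vector with $v^*K'v>0$. Adding $\delta(I-vv^*)$ to $B'$, with $\delta>0$, reduces the null space of $D$ to the span of $v$. By Lemma 5.3 the resulting quadratic is overdamped, and its gap lies to the right of its eigenvalue $-1$. Thus $-1$ is not an eigenvalue of its primary solvent, and (5.5) gives $S^{(2)}v=-v$.

Letting $\delta\to0$ and using continuity, we find that $S^{(2)}v=-v$ also holds for $Q'$. The vectors with $v^*K'v>0$ form a nonempty open subset of $\operatorname{null}D$, so $S^{(2)}=-I$ on all of $\operatorname{null}D$. Using the vectors with $v^*K'v<0$, we find in the same way that $S^{(1)}=-I$ on $\operatorname{null}D$.

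By Theorem 5.2(a), the limit $\widehat S$ for $Q'$ therefore satisfies

$$\widehat S^*v=A'v,\qquad \widehat Sv=(B'-A')v=C'v\qquad(v\in\operatorname{null}D).$$

Hence $v^*K'v=0$ on $\operatorname{null}D$, which contradicts indefiniteness. $\square$

For example, $Q(\lambda)=(\lambda+1)^2I_2$ satisfies the hypotheses of [5, Thm. 4.6], yet $S_k$ has no uniform rate of convergence on the overdamped quadratics near it. The bounds (1.4) hold for all of these quadratics.

## 6. A two-sided test for overdamping

The criterion in [5, Cor. 3.6] recognizes an overdamped quadratic in finitely many steps. For other quadratics all the $B_k$ can remain positive definite, and [5, Alg. 5.1] then relies on a tolerance or an iteration limit. We now obtain a certificate in both directions.

Assume only that $A,B>0$ and $0\ne C\ge0$. As long as $B_0,\dots,B_k>0$, define for $\mu>0$

$$f_k(\mu)=\lambda_{\max}\big(B_k^{-1}(\mu^NA_k+\mu^{-N}C_k)\big),\qquad \tau_k=2\big(\operatorname{tr}(B_k^{-1}A_k)\operatorname{tr}(B_k^{-1}C_k)\big)^{1/2}.$$

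Let $\beta=\min_{\mu>0}f_0(\mu)$. By Theorem 2.1(a), $\lambda^2A+\lambda tB+C$ is overdamped for $t>\beta$, critical for $t=\beta$, and not weakly overdamped for $0<t<\beta$. So $|\log\beta|$ measures the relative change in damping that makes $Q$ critical.

The next lemma is a quantitative form of [5, Lem. 3.2] and starts from the same identity.

**Lemma 6.1.** *Let $B_0,\dots,B_{k+1}>0$. If $f_k(\mu)\le1$ then $f_{k+1}(\mu)\le f_k(\mu)^2$. If $f_k(\mu)\ge1$ then $f_{k+1}(\mu)\ge f_k(\mu)^2$.*

*Proof.* By scaling and congruence we may take $\mu=1$ and $B_k=I$. Put $F=A_k+C_k$, $f=\|F\|=f_k(1)$, and $G=A_{k+1}+C_{k+1}=A_k^2+C_k^2$. Then $G\le fF\le f^2I$ and $B_{k+1}=I-F^2+G$. Consequently

$$f^2B_{k+1}-G=f^2(f^2I-F^2)+(1-f^2)(f^2I-G).$$

If $f\le1$, the right side is positive semidefinite. If $f\ge1$, its quadratic form is nonpositive at an eigenvector of $F$ for the eigenvalue $f$. $\square$

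**Theorem 6.2.** *Let $A,B>0$ and $0\ne C\ge0$. Run (1.1) until $B_k\not>0$ or $\tau_k\notin[1,n]$.*

(a) *If the run stops with $\tau_k<1$, then $Q$ is overdamped, and $Q(-\mu)<0$ for*

$$\mu=\big(\operatorname{tr}(B_k^{-1}C_k)/\operatorname{tr}(B_k^{-1}A_k)\big)^{1/2^{k+1}}.$$

(b) *If it stops with $B_k\not>0$ or $\tau_k>n$, then $Q$ is not weakly overdamped.*

(c) *If $\beta\ne1$, it stops no later than the first $k$ with $2^k|\log\beta|>\log n$. If $\beta=1$, it does not stop.*

*Proof.* The number $\tau_k$ is the minimum over $\mu>0$ of $\operatorname{tr}\big(B_k^{-1}(\mu^NA_k+\mu^{-N}C_k)\big)$, and the minimum is attained at the $\mu$ given in (a). For every $\mu$, this trace lies between $f_k(\mu)$ and $nf_k(\mu)$.

If $\tau_k<1$ then $f_k(\mu)<1$ at the minimizer. Lemma 6.1 forces $f_0(\mu)<1$, which proves (a).

If $\beta\le1$, then all $B_k>0$ by Theorem 2.1(c), and Lemma 6.1 applied at a minimizer of $f_0$ gives $\tau_k\le n\beta^N$. If $\beta\ge1$ and $B_0,\dots,B_k>0$, then $f_k(\mu)\ge\beta^N$ for every $\mu$, so $\tau_k\ge\beta^N$. These two estimates give (b) and (c). $\square$

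Other tests for hyperbolicity are given in [6] and [12]. We make no claim about cost relative to them.

## 7. Examples showing sharpness

For $n=1$ the upper and lower bounds in (4.1) and (4.2) coincide. In particular, for $Q(\lambda)=(\lambda+1)^2$ we have

$$-Y_k=S_k=1+2^{-k},\qquad A_k=C_k=2^{-k},\qquad E_0=1,\qquad E_\pm=0.$$

So the relative error $2^{-k}$ is attained, and (5.1) and (5.2) are equalities for every $k$.

For the backward error, let $c>0$ and $0<\epsilon<1$, and consider the overdamped quadratic with

$$A=\begin{bmatrix}1&0\\0&\epsilon\end{bmatrix},\qquad C=\begin{bmatrix}\epsilon&0\\0&1\end{bmatrix},\qquad B=A+C+\epsilon I+c\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Here $\|A\|=\|C\|=1$. By Lemma 3.2, $S_k=\Sigma_N$ and $R_k=\Sigma_N-\Sigma_{N+1}$, where $\Sigma_1=B$ and $\Sigma_{m+1}=B-A\Sigma_m^{-1}C$.

For $\epsilon=0$ this recurrence has the solution $\Sigma_m=B-s_me_1e_2^*$, where

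$$s_1=0,\qquad s_{m+1}=\frac{c+s_m}{1+2c-cs_m}.$$

With $\omega=c/(1+c)$, induction gives

$$1-s_m=\frac1{1+(m-1)\omega}.$$

These $\Sigma_m$ are nonsingular, since $\det\Sigma_m=1+2c-cs_m>0$. They are therefore the limits as $\epsilon\to0$ of the corresponding matrices for $\epsilon>0$.

Given $k\ge1$, choose $c=1/(N-1)$, so that $\omega=1/N$. As $\epsilon\to0$,

$$\|R_k\|\to\frac1{4N-2},\qquad \|S_k-S_{k+1}\|\to\frac1{(2-1/N)(3-1/N)}>\frac16 .$$

We draw two conclusions.

- For $n=2$, the supremum of $\|R_k\|/(\|A\|\|C\|)^{1/2}$ over overdamped quadratics lies between $1/(2^{k+2}-2)$ and $1/(2^{k+2}-4)$. Hence no constant larger than 4 can be used in (4.3) for all $k$.
- For every $k\ge1$ there is an overdamped $2\times2$ quadratic with $\|A\|=\|C\|=1$ and $\|B\|\le4$ for which $S_k$ or $S_{k+1}$ is more than $1/12$ from $\widehat S$. So the uniform bounds (1.4) have no counterpart for $\|S_k-\widehat S\|$.
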